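# Transfer Learning for Nonparametric Regression: The Exact Minimax Constant and the Price of Auto-smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression with a source sample whose mean function is, up to a polynomial, within $L_1$ distance $\epsilon$ of the target mean function. Cai and Pu (2024) found the minimax risk up to logarithmic factors. In the regime where the bias strength $\epsilon$ governs the risk, we find its exact asymptotic value, including the constant. The formula covers every non-integer target smoothness, and integer smoothness when the source is rougher than the target. It shows that a rough source costs a factor $2^{d/(2\beta_Q+d)}$ relative to a smooth one, and that the hardest discrepancies can lie on lower-dimensional faces of the support. A block confidence thresholding algorithm attains the constant without knowing any parameter of the model. We also show that an unknown discontinuous source density multiplies the risk for a very rough source by exactly the ratio of the density bounds.

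## 1 Introduction

Data from a related population can improve a regression estimate, but the two populations rarely agree exactly. A basic task in transfer learning is to find how much risk a given amount of disagreement causes.

In this paper the target and source samples are
$$Y_i=f(X_i)+z_i,\quad i\le n_Q,\qquad\qquad Y_i'=g(X_i')+z_i',\quad i\le n_P,$$
with covariates in $[0,1]^d$. The functions $f$ and $g$ lie in Hölder balls with smoothness $\beta_Q,\beta_P$ and radii $L_Q,L_P$. Their difference is within $L_1$ distance $\epsilon$, the *bias strength*, of a polynomial.

Put $\nu=\beta_Q/(2\beta_Q+d)$, $n_{\max}=n_P\vee n_Q$ and $\beta_{\max}=\beta_P\vee\beta_Q$. Cai and Pu (2024) showed that, up to logarithms, the minimax risk for $f$ is
$$n_{\max}^{-\frac{2\beta_{\max}}{2\beta_{\max}+d}}+(\epsilon\wedge n_Q^{-\nu})\,n_Q^{-\nu}+n_Q^{-1}.\tag{1}$$
The middle term is the cost of disagreement, and their bounds on it differ by a factor of order $\ln^8 n_Q$. The rate does not involve $\beta_P$ when $\beta_P<\beta_Q$, an effect they call *auto-smoothing*. We ask how far these bounds can be improved, and whether auto-smoothing is really free.

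### 1.1 Main Results and Our Contribution

We determine the asymptotic minimax risk $R$ when $\epsilon\ll n_Q^{-\nu}$ and the middle term dominates. For example, if $d=1$, $\beta_Q<1$, the designs are uniform and the noise level is $\sigma$, then
$$R\sim(1-\nu)^{1-\nu}\,L_*^{1-2\nu}\;\epsilon\left(\frac{2\sigma^2\ln(n_Q^{-\nu}/\epsilon)}{n_Q}\right)^{\nu},$$
where
$$L_*=\begin{cases}L_Q,&\beta_P>\beta_Q,\\ L_Q+L_P\wedge L_Q,&\beta_P=\beta_Q,\\ 2L_Q,&\beta_P<\beta_Q.\end{cases}\tag{2}$$
In particular, no estimator attains the rate (1) in this regime. The general formula involves the best constants in inequalities of Nash type. It shows three effects that rates cannot detect.

1. A rough source costs a factor $2^{1-2\nu}$, even when $g$ is known. For continuous designs the cost stops growing once the source class is as large as the target class.
2. Faces of the cube of different dimensions compete to carry the hardest discrepancy. This creates phase transitions inside the range where (1) has none.
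3. If the source density is only known to lie in $[C^L,C^U]$, a very rough source costs a further factor of exactly $C^U/C^L$.

One data-driven algorithm attains all these constants. It replaces pointwise confidence intervals by confidence balls on blocks, and it uses the target fit on blocks where the source has a rare local shape.

### 1.2 Related Literature

The closest work is Cai and Pu (2024), from which we take the model and the idea of confidence thresholding. Other notions of similarity in regression are studied by Wang et al. (2016), Wang and Yu (2023), Lin and Reimherr (2024), Halconruy et al. (2026) and Zamolodtchikov (2026). These papers concern rates. We know of no published exact constant for the present model.

The factor $2\sigma^2\ln(\cdot)$ has the same origin as in estimation over $\ell_p$ balls (Donoho and Johnstone, 1994), where sharp adaptation is due to Abramovich et al. (2006). Our lower bound uses the independent blocks prior of that theory (Johnstone, 2019). Korostelev (1993) and Donoho (1994) linked exact constants on Hölder classes to extremal problems, for sup-norm loss.

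Block thresholding goes back to Hall et al. (1998) and Cai (1999). Our comparison of blocks resembles non-local means (Buades et al., 2005), and our validation step is that of Barron (1991). Correlated perturbations of a design density and a regression function appear in Robins et al. (2009).

### 1.3 Organization and Notation

Section 2 formulates the problem. Section 3 gives the algorithm and the exact risk, Section 4 treats adaptation, and Section 5 treats discontinuous source densities. Section 6 lists what remains open. All proofs are in the Supplementary Material that follows it.

Write $n=n_Q$ and $\beta=\beta_Q$. Let $w(\beta)$ be the largest integer below $\beta$, abbreviated to $w$. The Lebesgue $L_r$ norm on a set $B$ is $\|\cdot\|_{r,B}$, and
$$[\phi]_{\beta,B}=\max_{|\alpha|=w(\beta)}\ \sup_{x\ne y\in B}\frac{|D^\alpha\phi(x)-D^\alpha\phi(y)|}{|x-y|^{\beta-w(\beta)}}.$$
We omit $B$ when it is the whole domain. The map $\mathrm{clip}_a$ truncates to $[-a,a]$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

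## 2 Problem Formulation

**Definition 1** (Hölder class). $\mathcal H(\beta,L)$ consists of the $C^{w(\beta)}$ functions $\phi$ on $[0,1]^d$ with $\max_{|\alpha|\le w(\beta)}\|D^\alpha\phi\|_\infty+[\phi]_\beta\le L$.

The two samples are independent, with i.i.d. observations from $Q$ and $P$. Their covariate densities $q$ and $p$ are fixed, continuous and positive on $[0,1]^d$.

**Definition 2** (Parameter space). $F$ is the set of pairs $(Q,P)$ such that:

- $f\in\mathcal H(\beta_Q,L_Q)$ and $g\in\mathcal H(\beta_P,L_P)$;
- $u=f-g-\psi$ satisfies $\|u\|_1\le\epsilon$, for some polynomial $\psi$ of degree at most $T$ with coefficients bounded by $M$;
- $\mathbb E(e^{sz_1}\mid X_1)$ and $\mathbb E(e^{sz_1'}\mid X_1')$ are at most $e^{s^2\sigma^2/2}$ for all real $s$.

This is the space of Cai and Pu, with the densities fixed and sub-Gaussianity expressed through $\sigma$. With $\|\phi\|_Q^2=\int q\phi^2$, the minimax risk is
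$$R=\inf_{\hat f}\sup_{(Q,P)\in F}\mathbb E\|\hat f-f\|_Q^2 .$$

We let $n\to\infty$. Only $n_P$ and $\epsilon$ vary with $n$. Define
$$\lambda=\ln(n^{-\nu}/\epsilon),\qquad t=(\lambda/n)^\nu,\qquad \Delta=n_{\max}^{-\frac{2\beta_{\max}}{2\beta_{\max}+d}}+\frac{\ln n}{n},$$
and assume throughout that
$$\lambda\to\infty,\qquad \Delta=o(\epsilon t).\tag{3}$$
Up to logarithms at the lower end, this is the whole range of $\epsilon$ between the two phase transitions of (1).

## 3 Minimax Risk

### 3.1 Nash Constants

Near a $j$-dimensional face, the cube looks like $\Omega_j=\mathbb R^j\times[0,\infty)^{d-j}$. Let $A_j$ be the best constant in
$$\|\phi\|_2^{2-2\nu}\le A_j\,[\phi]_\beta^{1-2\nu}\,\|\phi\|_1\tag{4}$$
over compactly supported $C^w$ functions on $\Omega_j$. These need not vanish on $\partial\Omega_j$. The inequality is invariant under multiplication and dilation of $\phi$, and $0<A_j<\infty$. It is a Hölder analogue of Nash's inequality, whose best constant was found by Carlen and Loss (1993).

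**Proposition 1.** *Let $\beta\le1$. Then $A_j=2^{(d-j)\nu}A_d$. If $d=1$, then $A_1=(1-\nu)^{1-\nu}$. If $\beta=1$ and $v_d$ is the volume of the unit ball, then*
$$A_d=\frac2{d+2}\left(\frac{(d+1)(d+2)}{2v_d}\right)^{1/(d+2)}.$$

The proof uses classical rearrangement arguments (see Korneichuk, 1991). The case $d=\beta=1$ goes back to Sz.-Nagy (1941).

### 3.2 The Block Confidence Thresholding (BCT) Algorithm

#### 3.2.1 The Block Confidence Thresholding Estimator

Let $y$ be a noisy estimate, and $x$ a possibly biased estimate, of a vector $\mu$ in a Euclidean space. We project $x$ onto the ball of radius $r$ around $y$:
$$\hat\mu(y,x,r)=y+(x-y)\min\{1,\ r/|x-y|\}.$$
In dimension one this is the confidence thresholding estimator of Cai and Pu.

**Lemma 1.** $\ |\hat\mu(y,x,r)-\mu|\le\min\{|x-\mu|+(|y-\mu|-r)_+,\ \ r+|y-\mu|\}.$

#### 3.2.2 The Algorithm

Given $\delta\in(0,1/2)$, reserve $\lceil\delta n\rceil$ target observations as $\mathcal D_{Q,2}$ and call the rest $\mathcal D_{Q,1}$.

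*Blocks.* Divide the cube into *cells* of dyadic side $c$. Take integers $0\le s<N\le1/(3c)$ and cut every axis at the points of $c(s+N\mathbb Z)\cap[Nc,1-Nc]$. The resulting boxes are the *blocks*. Their sides lie in $[Nc,2Nc)$, and they have at most $3^d$ shapes. A block has *type* $j$ if $d-j$ of its facets lie in the boundary of the cube.

*Pilot.* The pilot is $\hat G=\hat g+\zeta$.

- The function $\hat g$ is either zero or the weighted least squares fit to the source sample by piecewise polynomials of degree $l'$ on dyadic cubes of side $H$. Each such cube is divided into $N^d$ equal bins. The weight of an observation is the volume of its bin divided by the number of source points in that bin.
- The function $\zeta$ is a piecewise polynomial of degree $l'$ on dyadic cubes of side $2^{-I}$. Its coefficients lie in $n^{-1/2}\mathbb Z$, in a fixed orthonormal basis obtained by extending a basis from each dyadic level to the next.

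A least squares fit that is not unique is set to zero.

> **Algorithm 1 (BCT).**
>
> *Input:* the blocks, the pilot, a degree $l$, a dyadic number $\kappa$, and positive integers $J,\tau_0,\dots,\tau_d$.
>
> 1. Let $\Pi$ be the $L_2$ projection onto functions that are polynomials of degree at most $l$ on each cell. Let $\tilde f$ be the least squares fit to $\mathcal D_{Q,1}$ in this space.
> 2. Call blocks $B$ and $B+y$ *similar* if $\|\Pi\hat G-(\Pi\hat G)(\cdot+y)-\pi\|_{\infty,B}\le\kappa$ for some polynomial $\pi$ of degree at most $l$. Call $B$ *rare* if it is similar to at most $J$ blocks.
> 3. On a rare block put $f^\circ=\tilde f$. On any other block $B$, of type $j$, put $f^\circ=\hat\mu(\tilde f,\Pi\hat G,\sqrt{\tau_j})$, using $|\phi|_B^2=\sum_{\mathcal D_{Q,1}}\phi(X_i)^2\mathbf 1\{X_i\in B\}$.
> 4. Return $\hat f_\theta=\mathrm{clip}_{1/\delta}\big(f^\circ+\mathrm{clip}_\kappa(\hat G-\Pi\hat G)\big)$.

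Here $\theta$ is the list of integers describing the input. Dyadic numbers are described by their exponents, and $\zeta$ by $\sqrt n$ times its coefficients.

### 3.3 Minimax Risk

Let $q_j$ be the maximum of $q$ over the closed $j$-dimensional faces of the cube, so that $q_d=\max q$. Put
$$\lambda_j=\Big(\lambda-\frac{d-j}{2\beta+d}\ln n\Big)_+,\qquad \Gamma(L)=\epsilon\,L^{1-2\nu}\max_{1\le j\le d}A_j\,q_j^{1-\nu}\Big(\frac{2\sigma^2\lambda_j}{n}\Big)^{\nu}.$$
Recall $L_*$ from (2). Let $L^+=L_*$ if $\beta$ is not an integer, and $L^+=2L_Q$ otherwise.

**Theorem 1** (Minimax upper bound). *Under (3), $R\le(1+o(1))\Gamma(L^+)$. The bound is attained by BCT with its input chosen as in Section 4.*

**Theorem 2** (Minimax lower bound). *Under (3), $R\ge(1-o(1))\Gamma(L_*)$. This remains true if the noise is Gaussian and $g$ and $\psi$ are revealed.*

Hence, if $\beta$ is not an integer or $L_*=2L_Q$,
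$$R\sim\Gamma(L_*).\tag{5}$$

### 3.4 Discussion

For simplicity let $\beta$ be a non-integer.

- **The price of auto-smoothing.** The source class enters (5) as follows.

| | $\beta_P>\beta_Q$ | $\beta_P=\beta_Q$ | $\beta_P<\beta_Q$ |
|---|---|---|---|
| $\lim R/\Gamma(L_Q)$ | $1$ | $\big(1+\min\{L_P/L_Q,1\}\big)^{1-2\nu}$ | $2^{1-2\nu}$ |

  The least favorable rough source has a dip at every possible site of disagreement, and the target turns a few dips into peaks. At the other sites the target must follow the source, which limits the depth of the dips.

- **Exact super-acceleration.** Suppose $\beta_P>\beta_Q$ and (3) holds with $n_P=0$. Then the risk with no source data is asymptotically equal to the risk with $g$ known.

- **Migration to the boundary.** Let $q\equiv1$, $\beta<1$ and $\epsilon=n^{-(\beta+d-\gamma)/(2\beta+d)}$ with $0<\gamma<d$. By Proposition 1 the hardest face maximizes $2^{d-j}(j-\gamma)_+$. The maximum is at $j=\min\{d,\lceil\gamma\rceil+1\}$. For $\gamma<d-2$ the boundary is therefore strictly harder than the interior, although the loss is integrated.

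## 4 Adaptive Block Confidence Thresholding Algorithm

We select the input of BCT on the reserved sample. Let $\mathrm{len}(\theta)=3\sum_{z\in\theta}\ln(2+|z|)$.

> **Algorithm 2.** *Input:* $\delta$. Return $\hat f_{\rm ada}=\hat f_{\hat\theta}$, where $\hat\theta$ minimizes
> $$\sum_{\mathcal D_{Q,2}}\big(Y_i-\hat f_\theta(X_i)\big)^2+4\delta^{-3}\,\mathrm{len}(\theta).$$

A minimizer exists because only finitely many lists have length below any given bound.

**Theorem 3** (Adaptive upper bound). *Suppose (3) holds, $\delta\to0$ and $\Delta=o(\delta^4\epsilon t)$. Then*
$$\sup_{(Q,P)\in F}\mathbb E\|\hat f_{\rm ada}-f\|_Q^2\le(1+o(1))\,\Gamma(L^+).$$

The algorithm uses none of $\beta_Q,\beta_P,L_Q,L_P,\epsilon,\sigma,M,T,p,q$. The sequence $\delta$ may decrease arbitrarily slowly, so adaptation to the exact constant holds over essentially the whole range (3).

## 5 Discontinuous Source Densities

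Cai and Pu allow every source density between two constants. Fix $0<C^L<1<C^U$, and let $R^\dagger$ be the minimax risk when $F$ is enlarged so that $p$ ranges over all densities with $C^L\le p\le C^U$.

**Theorem 4.** *Assume (3) and $\beta_P<\beta_Q$. Then $R^\dagger\le(1+o(1))(C^U/C^L)\,\Gamma(2L_Q)$, and Algorithm 2 attains this bound with $\delta$ as in Theorem 3. If also $t\,n_P^{2\beta_P/d}\to0$, then*
$$R^\dagger\sim\frac{C^U}{C^L}\,\Gamma(2L_Q).$$

When $n_P$ is polynomial in $n$, the extra condition holds for all sufficiently small $\beta_P$. The source can then hide its discrepancy in small regions that are oversampled but too small to detect. Since $C^U/C^L$ is arbitrary, there is no universal bound on the price of auto-smoothing.

## 6 Discussion

Formula (5) also holds for a fixed number of sources sharing $(\beta_P,L_P,\epsilon)$, with $n_P$ their total size. For the upper bound use the largest source. For the lower bound take all source means equal.

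Some cases remain open. If $\beta_Q$ is an integer and $L_*<2L_Q$, our bounds differ by the factor $(2L_Q/L_*)^{1-2\nu}<2$. We do not determine the exact roughness at which the factor $C^U/C^L$ appears, or the constant outside (3). Algorithm 2 is an exhaustive search, and a fast version would be useful.

## Supplementary Material: Proofs

### S.1 Preliminaries

Put $h=(\lambda/n)^{1/(2\beta+d)}$ and $k=\epsilon/(th^d)$. Then
$$t=h^\beta,\qquad t^2h^d=\lambda/n,\qquad \Gamma(L)\asymp\epsilon t=k\lambda/n.$$
Since $\epsilon t=n^{-2\nu}\lambda^\nu e^{-\lambda}$, condition (3) gives $\lambda=O(\ln n)$ and $k\to\infty$. It also gives $n_P/n\to\infty$ when $\beta_P\le\beta$. Moreover,
$$h^{-j}/k=\lambda^{\frac{\beta+d-j}{2\beta+d}}\exp\Big(\lambda-\frac{d-j}{2\beta+d}\ln n\Big)\le\lambda e^{\lambda_j}.\tag{6}$$
Taking $j=0$ shows that $\lambda_0=0$ for large $n$.

Let $K$ be a cube of side $x$. Taylor's theorem and the equivalence of norms on polynomials give
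$$x^{|\alpha|}\|D^\alpha\phi\|_{\infty,K}\le C\big(x^{-d}\|\phi\|_{1,K}+x^\beta[\phi]_{\beta,K}\big),\qquad|\alpha|\le w.\tag{7}$$
In particular, $[\phi]_\beta=\|\phi\|_2=1$ on $\Omega_j$ implies $\|\phi\|_\infty\le C$, so $A_j<\infty$.

Let $\Pi$ be the $L_2$ projection on $K$ onto polynomials of a fixed degree at least $w$, for any weight bounded above and below. The same reasoning gives
$$\|\Pi\phi\|_{\infty,K}\le Cx^{-d}\|\phi\|_{1,K},\qquad\|\phi-\Pi\phi\|_{\infty,K}\le Cx^\beta[\phi]_{\beta,K}.\tag{8}$$

### S.2 Proofs of Proposition 1 and Lemma 1

*Proposition 1.* On $\mathbb R^d$ we may take $\phi\ge0$ and $[\phi]_\beta=1$. Let $m=\max\phi$, and let $\rho(s)$ be the radius of a ball with the same volume as $\{\phi>s\}$. For $0\le s<s'<m$, this set contains the $(s'-s)^{1/\beta}$-neighborhood of $\{\phi>s'\}$. The Brunn–Minkowski inequality gives
$$\rho(s)-\rho(s')\ge(s'-s)^{1/\beta}.\tag{9}$$
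Thus radial rearrangement does not increase the seminorm. Restricting radial functions to $\Omega_j$ gives $A_j\ge2^{(d-j)\nu}A_d$. Even reflection from $\Omega_j$ gives the reverse inequality.

For $d=1$, normalize also $\|\phi\|_1=1$. Pairing the levels $s$ and $m-s$ and using (9),
$$\|\phi\|_2^2=m-2\int_0^{m/2}(m-2s)\{\rho(s)-\rho(m-s)\}\,ds\le m-\nu m^{1/\nu}\le1-\nu .$$
Equality holds for the function equal to $\frac12+\frac12\,\mathrm{sgn}(1-2|x|)\,\big|1-2|x|\big|^\beta$ on $[-1,1]$ and zero elsewhere. Its seminorm and its integral both equal one.

For $\beta=1$, let $(m_0-|x|)_+$ have the same integral as $\phi$, and put $\rho_0(s)=(m_0-s)_+$. By (9), $m\le m_0$, and $\rho-\rho_0$ changes sign at most once, from positive to negative. Since $\int\rho^d=\int\rho_0^d$, we get $\int s\rho^d\le\int s\rho_0^d$. So the cone is extremal. Its integral is $v_dm_0^{d+1}/(d+1)$ and its squared norm is $2v_dm_0^{d+2}/\{(d+1)(d+2)\}$, which gives the formula. ∎

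*Lemma 1.* Projection onto the ball is nonexpansive and moves $\mu$ by $(|y-\mu|-r)_+$. This gives the first bound. The second holds because $\hat\mu$ lies in the ball. ∎

### S.3 Two Auxiliary Lemmas

The first lemma localizes (4) without changing its constant. Let $B\subset\Omega_j$ be a box with sides in $[S,4S]$ and with $d-j$ facets in $\partial\Omega_j$. Call its other facets *inner*. Let $B^\partial$ be the part of $B$ within distance $\sqrt S$ of an inner facet.

**Lemma 2.** *Fix $L,\Lambda>0$. There is $C=C(L,\Lambda,\beta,d)$ such that the following holds for $\eta\in(0,1)$, $S\ge S_0(\eta)$ and $\varrho\le\varrho_0(\eta,S)$. Suppose $B$ is tiled by cubes $K$ of side at most $\varrho$, and $\|a-\phi\|_{\infty,B}\le\varrho$ with $[\phi]_{\beta,B}\le L$. Then, for $0<\tau\le\Lambda$,*
$$\|a\|_{2,B}^2\wedge\tau\le A_jL^{1-2\nu}\tau^\nu\sum_K\Big|\int_Ka\Big|+\eta\|a\|_{1,B}+C\|a\|_{1,B^\partial}.$$

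*Proof.* The claim is immediate if $\|a\|_{\infty,B}\le\eta$. Otherwise apply (7) on a cube of side a small multiple of $\eta^{1/\beta}$. For small $\varrho$ it gives $\|a\|_{1,B}\ge c_\eta>0$.

Multiply $a$ and $\phi$ by $1\wedge(\sqrt\tau/\|a\|_{2,B})$ to obtain $a'$ and $\phi'$. The left side of the claim is $\|a'\|_{2,B}^2$. In this proof $o(1)$ refers to $\varrho\to0$ with $S$ fixed, uniformly in $a,\phi,\tau$. We have $\|\phi'\|_{2,B}^2\le\tau+o(1)$. By (7) on unit cubes, all derivatives of $\phi'$ up to order $w$ are bounded by $C$. So $\phi'$ has a uniform modulus of continuity, and
$$\|\phi'\|_{1,B}\le\sum_K\Big|\int_Ka\Big|+o(1).\tag{10}$$

Take a smooth $\chi:B\to[0,1]$ that equals one off $B^\partial$, vanishes near the inner facets, and has derivatives of orders $1,\dots,w+1$ bounded by $C/\sqrt S$. Let $\vartheta=\beta-w$ and $|\alpha|=w$. In the Leibniz expansion of $D^\alpha(\chi\phi')$, the term $\chi D^\alpha\phi'$ has $\vartheta$-Hölder constant at most $L+CS^{-\vartheta/2}$. The other terms and their gradients are bounded by $C/\sqrt S$. Hence
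$$[\chi\phi']_\beta\le L+CS^{-\vartheta/2}.$$
This persists after extension by zero to $\Omega_j$, because a segment in $\Omega_j$ can leave $B$ only through an inner facet. By (4),
$$\begin{aligned}\|a'\|_{2,B}^2&\le\|\chi\phi'\|_2^2+C\|a\|_{1,B^\partial}+o(1)\\&\le A_j(L+CS^{-\vartheta/2})^{1-2\nu}\tau^\nu\|\phi'\|_{1,B}+C\|a\|_{1,B^\partial}+o(1).\end{aligned}$$
Insert (10). Choose $S$ so that the coefficient exceeds $A_jL^{1-2\nu}\tau^\nu$ by at most $\eta/2$. Then choose $\varrho$ so that the total $o(1)$ term is at most $\eta c_\eta/2$. ∎

**Lemma 3.** *Fix $N$. For each $(Q,P)\in F$ there is a pilot, described by a list of length $O(n\Delta)$, such that $f-\hat G=v+e$ with $v$ deterministic and the following properties, uniformly over $F$.*

1. *$\mathbb E\|e\|_2^2\mathbf 1_{\mathcal E_P}=O(\Delta)$, for a source event $\mathcal E_P$ of probability $1-O(n^{-2})$.*
2. *On every dyadic cube $K$ of side at least $h/N$, with $C$ independent of $N$,*
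$$\|v\|_{1,K}\le C\|u\|_{1,K},\qquad\Big|\int_Kv\Big|\le\big(1+C/N+o(1)\big)\|u\|_{1,K}.\tag{11}$$
3. *If $\beta_P\ge\beta$, then $v=u$.*

*Proof.* Take $l'=w(\beta_{\max})\vee T$.

*Case $n_P<n$.* Then $\beta_P>\beta$. Put $\hat g=0$, $v=u$ and $2^I\asymp n^{1/(2\beta_P+d)}$. Obtain $\zeta$ by rounding the coefficients of $g+\psi$ up to level $I$. Then $\|e\|_2^2=O(2^{-2I\beta_P}+2^{Id}/n)=O(\Delta)$.

Level $i$ has of order $2^{id}$ coefficients, whose squares sum to $O(2^{-2i\beta_P})$ before rounding. By Jensen's inequality the length is
$$O\Big(\ln n+\sum_{i\le I}2^{id}(I-i+1)\Big)=O(n\Delta).$$

*Case $n_P\ge n$.* Let $\zeta$ be the rounding of $\psi$ with $I=0$. Its squared error is $O(1/n)$. Take $H\asymp n_P^{-1/(2\beta_{\max}+d)}\vee n^{-1/\beta_{\max}}$. The length is $O(\ln n)$.

Let $\tilde p$ be $p$ divided by its bin averages. Let $\tilde\Pi$ be the $L_2(\tilde p)$ projection onto the fitting space, and let $\{\varphi\}$ be an orthonormal basis of that space, each element supported on one $H$-cube.

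Since $n_PH^d$ grows at least like a power of $n$, with probability $1-O(n^{-2})$ all bins are occupied and all weights $\varpi_i$ are $O(1/n_P)$. Condition on such an allocation of the observations to bins. For any function $\phi$, the sum $\sum_i\varpi_i\phi(X_i')$ then has independent terms and mean $\int\tilde p\phi$. By Hoeffding's inequality, with probability $1-O(n^{-2})$ the weighted Gram matrix on every $H$-cube has all eigenvalues at least $1/2$. On the resulting event $\mathcal E_P$,
$$\|\hat g-\tilde\Pi g\|_2^2\le C\sum_\varphi\Big(\sum_i\varpi_i\varphi(X_i')\{Y_i'-\tilde\Pi g(X_i')\}\Big)^2.$$
Each inner sum has conditional mean zero and variance $O(1/n_P)$. So the right side has conditional mean $O(H^{-d}/n_P)=O(\Delta)$.

If $\beta_P\ge\beta$, take $v=u$ and use $\|g-\tilde\Pi g\|_2=O(H^{\beta_P})$.

If $\beta_P<\beta$, take $v=\tilde\Pi u$. Then $f-\psi-\tilde\Pi g-v=f-\tilde\Pi f=O(H^\beta)$, which proves property 1. Here $H=o(h)$, so it suffices to check (11) on each $H$-cube $K$. The first inequality follows from (8). For the second, note that $\int_K\tilde pv=\int_K\tilde pu$, that $\tilde p-1$ has mean zero on each bin, and that $v$ oscillates by at most $C\|v\|_{\infty,K}/N$ on a bin. Therefore
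$$\Big|\int_Kv\Big|\le\big(\|\tilde p\|_\infty+C/N\big)\|u\|_{1,K}.\tag{12}$$
Continuity of $p$ gives $\|\tilde p\|_\infty\to1$. ∎

### S.4 Proof of Theorems 1 and 3

Theorem 1 follows from Theorem 3 by letting $\delta\to0$ slowly enough. To prove Theorem 3, we exhibit a good deterministic $\theta$ for each $(Q,P)$ and then compare $\hat\theta$ with it.

Fix $\eta\in(0,1)$, then a large $S$, then a large $N\ge S$. Constants $C$ do not depend on $\eta,S,N$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform over $F$.

**Step 1: choice of $\theta$.** Use the pilot of Lemma 3. Take $l=w$, a dyadic $c\in[Sh/N,2Sh/N)$, and
$$\tau_j=\lceil2\sigma^2(\lambda_j+\eta\lambda)\rceil.$$
By (8) there is a dyadic $\kappa$ with $c^\beta\le\kappa\le Cc^\beta$ and $\|f-\Pi f\|_\infty\le\kappa$. For large $N$ we have $\kappa\le\eta t$.

By (8) and (11), a block with $\|\Pi v\|_{\infty,B}>\kappa/2$ has $\|u\|_{1,B}\ge\kappa c^d/C$. Choose $J=O(k)$ so that there are at most $J/2$ such blocks.

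Call a cell *marginal* if it lies within distance $\sqrt S\,h$ of a cutting hyperplane. A given cell is marginal for at most a fraction $4d/\sqrt S$ of the shifts $s$. For large $S$ we may therefore choose $s$ so that
$$\sum_{K\text{ marginal}}\|u\|_{1,K}\le\eta\epsilon.\tag{13}$$
Altogether $\mathrm{len}(\theta)=O(n\Delta)$.

**Step 2: reduction to $f^\circ$.** Let $q_B$ be the value of $q$ at some point of $B$. Each cell has expected count at least a power of $n$. By Bernstein's inequality and continuity of $q$, the following hold for all blocks on a design event $\mathcal E_Q$ of probability $1-O(n^{-2})$:

- $|\phi|_B^2=(1+o(1))\,nq_B\|\phi\|_{2,B}^2$ for all $\phi$ in the range of $\Pi$;
- the least squares fit to the values of $f-\Pi f$ is uniformly $o(t)$.

The second statement uses that $f-\Pi f$ is $O(t)$ and is orthogonal to the fitted polynomials on each cell. The complement of $\mathcal E_P\cap\mathcal E_Q$ contributes $O(\delta^{-2}n^{-2})=o(\epsilon t)$ to the risk. Through (18), expectations are restricted to $\mathcal E_P\cap\mathcal E_Q$.

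For large $n$ the outer clipping can only reduce the error. Pointwise,
$$\big|\mathrm{clip}_\kappa(\hat G-\Pi\hat G)-(f-\Pi f)\big|\le2\kappa\wedge\big(|v-\Pi v|+|e-\Pi e|\big).$$
The square of the right side is at most $4\kappa|v-\Pi v|+2|e-\Pi e|^2$. Hence
$$\mathbb E\big\|\mathrm{clip}_\kappa(\hat G-\Pi\hat G)-(f-\Pi f)\big\|_Q^2\le(C\eta+o(1))\,\epsilon t.\tag{14}$$
It remains to bound $f^\circ-\Pi f$.

**Step 3: the target noise.** Condition on the source sample and the target covariates. By Step 2,
$$\xi_B:=|\tilde f-\Pi f|_B\le o(\sqrt\lambda)+Z_B,$$
where $Z_B$ is the norm of the projection of the noise vector onto a space of dimension $O(1)$. A finite net of the unit sphere of this space gives
$$\mathbb P(Z_B>x)\le O(1)\exp\{-(1-\eta/8)x^2/(2\sigma^2)\}.$$
For $B$ of type $j$ it follows that
$$\mathbb E\xi_B^2=o(\lambda),\qquad\mathbb E(\xi_B-\sqrt{\tau_j})_+^2=O(e^{-\lambda_j-\eta\lambda/2}).$$
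There are $O(h^{-j})$ blocks of type $j$. By (6), the second quantities sum to $o(k)$.

Put
$$a=\Pi(f-\hat G)=\Pi v+\Pi e,\qquad\mathcal L_B=q_B\|a\|_{2,B}^2\wedge(\tau_j/n).$$
Use the first bound of Lemma 1 when $|a|_B^2\le\tau_j$, and the second otherwise. The conditional expectation of $\|f^\circ-\Pi f\|_Q^2$ is then at most
$$(1+2\eta)\sum_{B\text{ not rare}}\mathcal L_B+o(\lambda/n)\cdot\#\{\text{rare blocks}\}+o(\epsilon t).\tag{15}$$

**Step 4: rare blocks are few.** Call $B$ *active* if $\|a\|_{\infty,B}>\kappa$, and *noisy* if $\|\Pi e\|_{\infty,B}>\kappa/2$. Let $V$ be the number of noisy blocks. By (8), $V\le C\|e\|_2^2/(\kappa^2c^d)$, so $\mathbb EV=o(k)$. There are at most $J/2+V$ active blocks.

On an inactive block, $|\Pi\hat G-f|\le2\kappa$. So $\Pi\hat G$ is within $O(t)$ of a polynomial of degree $w$ on that block. For each block shape, translate and rescale the restrictions of $\Pi\hat G/t$ to the inactive blocks. Modulo polynomials of degree $w$, they lie in a bounded subset of a space of dimension $O(1)$.

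Since $\kappa/t$ is bounded below, the inactive blocks split into $O(1)$ classes of mutually similar blocks. A class that contains a rare block has at most $J$ members. Thus the expected number of rare blocks is $O(k)$, and the middle term of (15) has mean $o(\epsilon t)$.

**Step 5: the remaining discrepancies are nearly smooth.** On inactive blocks, $a^2\le2\kappa|\Pi v|+2|\Pi e|^2$. Their contribution to $\mathbb E\sum\mathcal L_B$ is at most $(C\eta+o(1))\epsilon t$.

Always $\mathcal L_B\le C\lambda/n$, so noisy blocks contribute $o(\epsilon t)$. On the event $V>J/2$ there are at most $2V$ active blocks, and these also contribute $o(\epsilon t)$.

Now suppose $V\le J/2$. Let $\mathcal B$ be the set of active blocks that are neither rare nor noisy. We claim that each $B\in\mathcal B$ carries a function $\phi$ with
$$[\phi]_{\beta,B}\le L^+,\qquad\|a-\phi\|_{\infty,B}\le C\kappa.\tag{16}$$

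*Suppose $L^+=2L_Q$.* At most $J$ blocks are active, while $B$ is similar to more than $J$ blocks. So $B$ is similar to an inactive block $B+y$. Let $\pi$ be the polynomial in the definition of similarity. Then $\phi=f-f(\cdot+y)-\pi$ has seminorm at most $2L_Q$, and $\|a-\phi\|_{\infty,B}\le4\kappa$.

*Suppose $L^+<2L_Q$.* Then $\beta<w+1$ and $\beta_P\ge\beta$. So $v=u$ and $\|a-\Pi u\|_{\infty,B}\le\kappa/2$. Obtain $\phi$ from $u=f-g-\psi$ by replacing $\psi$ with its Taylor polynomial of degree $w$ at a point of $B$. If $\beta_P>\beta$, replace $g$ in the same way. This changes $u$ by $o(h^\beta)=o(t)$ on $B$, and $[\phi]_{\beta,B}\le L_*$. Now (8) gives (16).

**Step 6: summation.** Divide lengths by $h$ and function values by $t$. Apply Lemma 2 to each $B\in\mathcal B$, with $L=L^+$, $\tau=\tau_j/(\lambda q_B)$ and $\Lambda=5\sigma^2/\min q$. Its hypotheses hold for large $N$, because $c/h\le2S/N$ and $\kappa/t\le C(S/N)^\beta$. In the original units,
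$$\mathcal L_B\le A_j(L^+)^{1-2\nu}q_B^{1-\nu}\Big(\frac{\tau_j}n\Big)^\nu\sum_{K\subset B}\Big|\int_Ka\Big|+C\eta t\|a\|_{1,B}+Ct\sum_{K\subset B\text{ marginal}}\|a\|_{1,K}.\tag{17}$$

A block of type $j$ touches a $j$-face, so $q_B\le q_j+o(1)$. Recall also that $\lambda_0=0$. The first coefficient in (17) is therefore at most $\Gamma(L^+)/\epsilon+C\eta^\nu t$ for large $n$.

On each cell, $\int_Ka=\int_K(v+e)$ and $\|a\|_{1,K}\le C(\|u\|_{1,K}+\|e\|_{1,K})$. The union of the active blocks has expected volume $O(kh^d)$. By the Cauchy–Schwarz inequality, the expected integral of $|e|$ over this union is $O(\sqrt{kh^d\Delta})=o(\epsilon)$.

Sum (17) using (11) and (13), and insert the result in (15). For large $N$ and then large $n$,
$$\mathbb E\|f^\circ-\Pi f\|_Q^2\le(1+C\eta^\nu)\,\Gamma(L^+).\tag{18}$$
By (14), Minkowski's inequality and $\nu<1/2$, a bound of the same form holds for $\mathbb E\|\hat f_\theta-f\|_Q^2$.

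**Step 7: validation.** We have $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1$. A list consists of a fixed number of entries together with the coefficients of $\zeta$, whose number is determined by those entries. Hence $\sum_\theta e^{-\mathrm{len}(\theta)}\le1$.

Condition on all data outside $\mathcal D_{Q,2}$. Put $n_2=|\mathcal D_{Q,2}|$, $r=\delta^3/4$ and $D_\theta=\hat f_\theta-f$. Let
$$W_\theta=\sum_{\mathcal D_{Q,2}}\{D_\theta(X_i)^2-2z_iD_\theta(X_i)\}.$$
Then $\hat\theta$ minimizes $rW_\theta+\mathrm{len}(\theta)$. For large $n$ we have $|D_\theta|\le2/\delta$ and $\sigma\le1/\delta$. Integrating over the noise and using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb Ee^{-rW_\theta}\le\exp\{-rn_2(1-\delta)\|D_\theta\|_Q^2\}.$$
Summing over $\theta$,
$$\mathbb E\exp\{rn_2(1-\delta)\|D_{\hat\theta}\|_Q^2-rW_{\hat\theta}-\mathrm{len}(\hat\theta)\}\le1.$$
Apply Jensen's inequality and the minimality of $\hat\theta$, and remove the conditioning. For every deterministic $\theta$,
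$$(1-\delta)\,\mathbb E\|\hat f_{\rm ada}-f\|_Q^2\le\mathbb E\|\hat f_\theta-f\|_Q^2+\frac{4\,\mathrm{len}(\theta)}{\delta^4n}.$$
For the $\theta$ of Step 1, the last term is $O(\Delta/\delta^4)=o(\epsilon t)$. Let $n\to\infty$ and then $\eta\to0$. ∎

### S.5 Proof of Theorem 2

Passing to subsequences, assume that a fixed $j$ attains the maximum in $\Gamma$. Comparison with the term $j=d$ shows $\lambda_j\asymp\lambda$. Fix a small $\eta>0$. Choose a compactly supported $\phi$ on $\Omega_j$ with
$$[\phi]_\beta=\|\phi\|_2=1,\qquad1/\|\phi\|_1\ge(1-\eta)A_j.$$
Some point in the relative interior of a $j$-face has a neighborhood $U$ in the cube on which $|q/q_j-1|\le\eta$. We may take $U$ as small as we like. Permute and reflect coordinates so that the cube agrees with a translate of $\Omega_j$ near this point.

**The prior.** Put $L=(1-\eta)L_*$, and define $b\asymp h$ by
$$L^2b^{2\beta+d}=\frac{2(1-3\eta)\sigma^2\lambda_j}{nq_j}.$$
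Place of order $b^{-j}$ sites $x_i$ on the face, spaced by a large constant multiple of $b$, so that the bumps
$$\Phi_i=Lb^\beta\phi\big((\cdot-x_i)/b\big)$$
have disjoint supports in $U$. Discarding at most half of the sites, arrange them into $k'=\lfloor\epsilon/\|\Phi_1\|_1\rfloor\asymp k$ groups of equal size $m$. By (6), $\ln m\sim\lambda_j$.

Independently in each group, select one site uniformly at random. Let $\omega_i$ indicate that site $i$ is selected. Take $N(0,\sigma^2)$ noise, $\psi=0$, and
$$g=g_0:=-\Big(1-\frac{L_Q}{L_*}\Big)\sum_i\Phi_i,\qquad f=g_0+\sum_i\omega_i\Phi_i.$$

**Membership in $F$.** Clearly $\|f-g\|_1\le\epsilon$. Since $L_*\le2L_Q$, each bump of $f$ has seminorm at most $(1-\eta)L_Q$. At points in different supports, the derivatives of order $w$ differ by $O(b^{\beta-w})$. With a large enough spacing constant, it follows that $[f]_\beta\le(1-\eta)L_Q$. All derivatives up to order $w$ tend to zero uniformly, so $f\in\mathcal H(\beta,L_Q)$ for large $n$.

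For $g_0$ there are three cases.

- If $\beta_P>\beta$, then $g_0=0$.
- If $\beta_P=\beta$, the argument for $f$ applies, because $L_*-L_Q\le L_P$.
- If $\beta_P<\beta$, the $\beta_P$-Hölder norm of $g_0$ is $O(b^{\beta-\beta_P})\to0$.

**The Bayes risk.** The law of the source sample does not depend on $\omega$. Put $\mu_i^2=\sigma^{-2}\sum_{r\le n}\Phi_i(X_r)^2$. Its mean is at most $2(1-2\eta)\lambda_j$, and its summands are $O(t^2)$. By Bernstein's inequality and a union bound, with probability tending to one,
$$\max_i\mu_i^2\le2(1-\eta)\ln m.$$
Condition on such a design. The groups are then independent experiments.

In one group, let $\mathbb P_i$ be the law when site $i$ is selected, and $\mathbb P_0$ the law when none is. Under $\mathbb P_i$, the log likelihood ratio $\ln(d\mathbb P_i/d\mathbb P_0)$ is $N(\mu_i^2/2,\mu_i^2)$. Split according to whether it exceeds $(1-\eta/2)\ln m$, and use Chebyshev's inequality. For any selection rule $\hat\imath$,
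$$\frac1m\sum_i\mathbb P_i(\hat\imath=i)\le\frac8{\eta^2\ln m}+m^{-\eta/2}\sum_i\mathbb P_0(\hat\imath=i)=o(1).$$
Taking $\hat\imath$ to be the posterior mode shows that the posterior probabilities $\pi_i$ satisfy $\mathbb E\max_i\pi_i=o(1)$. Hence $\mathbb E\sum_i\pi_i(1-\pi_i)=1-o(1)$ in every group.

The supports are disjoint, so the Bayes risk is the sum over all sites of $\|\Phi_i\|_Q^2\,\mathbb E\pi_i(1-\pi_i)$. Since $k'\to\infty$, it is at least
$$(1-o(1))(1-\eta)\,q_jk'\|\Phi_1\|_2^2=(1-o(1))(1-\eta)\frac{q_j\,\epsilon\,Lb^\beta}{\|\phi\|_1}\ge(1-C\eta)\,\Gamma(L_*).$$
The last step uses $Lb^\beta=L^{1-2\nu}(L^2b^{2\beta+d})^\nu$. Let $\eta\to0$. ∎

### S.6 Proof of Theorem 4

**Upper bound.** Continuity of $p$ was used only to bound $\|\tilde p\|_\infty$ in (12). Now $\|\tilde p\|_\infty\le C^U/C^L$. This multiplies the sum of the first terms in (17) by at most $C^U/C^L$. The rest of Section S.4 is unchanged.

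**Lower bound.** Fix small $\eta,\gamma>0$, and put
$$\bar p=C^U-(C^U-C^L)(1-\gamma)^{2^d}.$$
Draw $f=g_0+\Phi$, where $\Phi=\sum_i\omega_i\Phi_i$, from the prior of Section S.5 with the budget
$$\epsilon'=(1-\eta)\,\epsilon\,C^U/\bar p$$
in place of $\epsilon$. This changes each $\lambda_j$ by $O(1)$. So the Bayes risk based on the target sample is at least $(1-C\eta)(\epsilon'/\epsilon)\Gamma(2L_Q)$ for large $n$. We construct a source that is within $\epsilon$ of $f$ and is asymptotically uninformative.

*The source.* Choose $\ell$ with $t^{1/\beta_P}\ll\ell\ll n_P^{-2/d}$. Then $\ell=o(h)$. Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{i\in\mathbb Z^d}\chi(\cdot-i)=1$. Let $Z_i$, $i\in\mathbb Z^d$, be i.i.d. Bernoulli$(\gamma)$ variables independent of $\omega$. Put
$$W(x)=\gamma^{-1}\sum_iZ_i\,\chi(x/\ell-i),\qquad g=f-\frac{\bar p}{C^U}\,\Phi W.$$

On $U$, let $p=C^U$ on the union of the cubes $\ell(i+[-1,1)^d)$ with $Z_i=1$, and $p=C^L$ elsewhere. Off $U$, let $p$ be the constant that makes it a density. This constant lies in $[C^L,C^U]$ if $U$ is small. Given $X'=x$, let $Y'=\pm\sigma$ with probabilities $(1\pm g(x)/\sigma)/2$.

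*Membership.* The $\beta_P$-Hölder norm of $g$ is $O(t\ell^{-\beta_P})\to0$. The noise condition holds by Hoeffding's lemma. Given $\omega$, the variable
$$\|f-g\|_1=(\bar p/C^U)\int|\Phi|W$$
has mean at most $(1-\eta)\epsilon$ and variance $O(\ell^d\|\Phi\|_2^2)=O(\ell^dt\epsilon)=o(\epsilon^2)$. So the pair lies in the enlarged parameter space with probability $1-o(1)$.

*The law of the source sample.* Let $p_0$ agree with $p$ on $U$ and with $\mathbb E_Zp$ off $U$. Every point lies in exactly $2^d$ of the cubes above, and $pW=C^UW$ on $U$. Therefore, on $U$,
$$\mathbb E_Zp_0=\bar p,\qquad\mathbb E_Z(p_0g)=\bar pf-\bar p\Phi=\bar pg_0.$$
Let $\mathfrak m(x,y)=p_0(x)\{1+yg(x)/\sigma^2\}/2$ for $y=\pm\sigma$. By the last display, $\bar{\mathfrak m}=\mathbb E_Z\mathfrak m$ is a probability density that does not depend on $\omega$.

Given $\omega$, the values of $\mathfrak m$ at points more than $2\ell$ apart in sup norm are independent. So $\mathbb E_Z\mathfrak m^{\otimes n_P}=\bar{\mathfrak m}^{\otimes n_P}$ outside a set of $\bar{\mathfrak m}^{\otimes n_P}$-probability $O(n_P^2\ell^d)=o(1)$.

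It remains to pass from $p_0$ to $p$. Let $D=\|p-p_0\|_1=|\int_U(p-\bar p)|$. By the bounded differences inequality, $D$ has sub-Gaussian tails at scale $O(\ell^{d/2})=o(1/n_P)$. By telescoping the product, replacing $p_0$ with $p$ changes the mixture by at most $\mathbb E(n_PDe^{n_PD})=o(1)$ in $L_1$. Thus, uniformly in $\omega$, the law of the source sample is within $o(1)$ of $\bar{\mathfrak m}^{\otimes n_P}$ in total variation.

*Conclusion.* Project any estimator, in $L_2(q)$, onto the convex hull of the possible functions $f$. This does not increase its loss, and it bounds the loss by $O(\epsilon t)$. The failure of membership and the total variation error therefore each cost $o(\epsilon t)$. Hence
$$R^\dagger\ge(1-C\eta)\frac{C^U}{\bar p}\,\Gamma(2L_Q)-o(\epsilon t).$$
Let $\eta,\gamma\to0$, so that $\bar p\to C^L$. ∎
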